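# PERSISTENT DISCONTINUITY OF OPTIMAL CONTROLS IN PLANAR ELLIPTIC PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional semilinear elliptic control problems with smooth coefficients and bounds are considered, the state being constrained on a compact set $K$. A uniformly convex set $K$ with $C^{1,1}$ boundary is constructed, independently of all other data, with the following property. A stationary control can be continuous near a point of the support of the multiplier only if, at that point, it meets a control bound or the slack of the state constraint has zero gradient. For a Poisson problem on a disc with sufficiently wide control bounds, this yields a discontinuous optimal control for every control cost and every target in an explicit ball of $L^2$. The smoothness of $K$ is best possible: if $\partial K$ is of class $C^2$, every stationary control is continuous.

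**Mathematics Subject Classification.** 49K20, 49N60, 31A30.

**Keywords and phrases.** Optimal control, pointwise state constraints, regularity of controls, logarithmic potentials.

## 1. Introduction

This paper deals with the continuity of optimal controls for elliptic equations in the plane, when the state is constrained at each point of a compact set $K$. The question matters in numerical analysis, because the smoothness of the control limits the order at which it can be approximated.

Casas and Tröltzsch [6] proved, under a Slater condition and mild hypotheses on the data, that strict local minima belong to $H^1(\Omega)$ whatever the active set. They also gave a planar problem with a discontinuous optimal control. In that example $K$ is countable and the multiplier is a series of Dirac measures. The source term is computed from a prescribed solution and is itself discontinuous. One may therefore hope that discontinuity requires rough data, or that it disappears after a small change of the target.

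Other results support this hope. Without control bounds, the model problem is a fourth order obstacle problem; see [1]. For the biharmonic obstacle problem, Frehse [7,8] obtained interior $H^3$ and $W^{2,\infty}$ regularity, and Caffarelli and Friedman [2] proved that planar solutions are of class $C^2$. Thin obstacles were studied by Schild [11,12]. Casas, Mateos and Vexler [5] showed that, for regular state bounds imposed on the whole domain, the multiplier lies in $H^{-1}(\Omega)$, and they derived the error order $h|\log h|$ for linear equations. On the negative side, solutions with two obstacles need not be $C^2$ [3]. We know of no earlier example in which a discontinuity of the control is shown to survive perturbation of the data.

We construct one convex set $K^*$, with curvature as close to $1$ as desired, that obstructs continuity for all smooth equations and bounds at once (Theorem 4.1). The only exceptions are points of the support of the multiplier at which a control bound is reached or the slack of the state constraint has zero gradient. For a Poisson problem on a disc, with the constraint $y\ge1$ on $K^*$ and wide control bounds, we deduce that the optimal control is discontinuous for every target with $\|y_d\|_{L^2}^2<8\pi N$, where $N$ is the control cost (Theorem 5.1). Thus the $H^1$ theorem of [6] cannot be improved to $H^s$ with $s>1$, or to $W^{1,r}$ with $r>2$, even for a dense set of targets. The mechanism differs from that of [6]: the multiplier has no atoms and the control bounds are never active.

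We also locate the threshold. If $\partial K$ is of class $C^2$, stationary controls are continuous, also in the presence of control bounds (Theorem 3.3). The proof of this fact adapts the method of [2]. Continuity cannot be replaced there by Hölder continuity (Proposition 4.2 and Theorem 5.1).

All results are two-dimensional. The examples use the boundary of $K$, and they say nothing about constraints imposed on the whole domain.

## 2. The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. The state $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$ of a control $u$ solves

$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$

with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. We study

$$
\text{(P)}\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Omega u^2\,dx,\\ \alpha\le u\le\beta\ \text{ a.e. in }\Omega,\\ a(x)\le g(x,y_u(x))\le b(x)\quad\forall x\in K,\end{cases}
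$$

under the following assumptions.

**(A1)** The set $K\subset\Omega$ is compact, $N>0$, and $\alpha\le\beta$ belong to $C^\infty(\bar\Omega)$.

**(A2)** The operator $A$ is uniformly elliptic, $a_{ij}\in C^\infty(\bar\Omega)$, $a_0\in C^\infty(\bar\Omega\times\mathbb R)$ and $\partial_ya_0\ge0$.

**(A3)** $L$ is a Carathéodory function of class $C^1$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$. For some $p\in(1,2)$ and every $M>0$, the function $\sup_{|y|\le M}|\partial_yL(\cdot,y)|$ belongs to $L^p(\Omega)$.

**(A4)** We have $g\in C^\infty(\bar\Omega\times\mathbb R)$ and $a<b$. Each of $a,b$ either belongs to $C^\infty(\bar\Omega)$ or is identically infinite.

Let $\bar u$ be feasible, with state $\bar y$. Denote by $K_a$ and $K_b$ the subsets of $K$ where the lower and the upper state bound are attained. We call $\bar u$ *stationary* if $\partial_yg(\cdot,\bar y)$ has no zero on $K_0=K_a\cup K_b$ and there are a finite measure $\bar\mu$ and a function $\bar\varphi\in\bigcap_{s<2}W_0^{1,s}(\Omega)$ such that

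$$A^*\bar\varphi+\partial_ya_0(x,\bar y)\bar\varphi=\partial_yL(x,\bar y)+\partial_yg(x,\bar y)\bar\mu, \tag{2.2}$$

$$\operatorname{supp}\bar\mu_-\subset K_a,\qquad\operatorname{supp}\bar\mu_+\subset K_b, \tag{2.3}$$

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/N). \tag{2.4}$$

Every local minimum covered by [6, Theorem 3.5] is stationary; the condition on $\partial_yg$ follows from the linearized Slater condition assumed there.

The *slack* of the state constraint is

$$w=g(\cdot,\bar y)-a\ \text{ near }K_a,\qquad w=b-g(\cdot,\bar y)\ \text{ near }K_b .$$

Thus $w\ge0$ on $K$ and $w=0$ on $\operatorname{supp}\bar\mu$. We say that $\bar u$ is continuous in an open set if it agrees there almost everywhere with a continuous function.

## 3. Continuity of the control for constraint sets of class $C^2$

For a finite measure $\nu\ge0$ with compact support, put

$$U^\nu(x)=\frac1{2\pi}\int\log\frac1{|x-z|}\,d\nu(z).$$

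This function is superharmonic, and in particular lower semicontinuous. We need two classical facts [9, Theorems 3.1.3 and 3.1.4].

- *Continuity principle.* At a non-isolated point of $\operatorname{supp}\nu$, the upper limit of $U^\nu$ equals its upper limit along $\operatorname{supp}\nu$.
- *Maximum principle.* An upper bound for $U^\nu$ on $\operatorname{supp}\nu$ holds in all of $\mathbb R^2$.

Let $\Phi(z)=\frac1{8\pi}|z|^2(\log|z|-1)$. Then $-\Delta(\Phi*\nu)=U^\nu$ and

$$D^2\Phi(z)=\frac{\log|z|}{4\pi}\,\mathrm{Id}+\frac1{8\pi}\Big(2\frac{z\otimes z}{|z|^2}-\mathrm{Id}\Big). \tag{3.1}$$

Moreover, $\Psi=\Phi*\nu$ is of class $C^1$ and satisfies

$$\Psi(x+\xi)-\Psi(x)-\nabla\Psi(x)\cdot\xi=\int\!\!\int_0^1(1-\tau)\,D^2\Phi(x-z+\tau\xi)\,\xi\cdot\xi\,d\tau\,d\nu(z). \tag{3.2}$$

We first bring the optimality system to a local normal form.

**Lemma 3.1.** *Assume* (A1)–(A4). *Let $\bar u$ be stationary and $x_0\in K_0$. There are smooth coordinates near $x_0$ such that, in every small disc $D$ centered at $x_0$,*

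$$-\Delta w=v+f,\qquad v=\operatorname{Proj}_{[\alpha_1,\beta_1]}(q),\qquad q=U^\nu+q_0. \tag{3.3}$$

*Here $v=\kappa\bar u$ a.e. for a $C^1$ function $\kappa$ without zeros, $\{\alpha_1,\beta_1\}=\{\kappa\alpha,\kappa\beta\}$, and $f,q_0,\alpha_1,\beta_1\in W^{2,p}_{\rm loc}(D)$. The measure $\nu\ge0$ is finite and has the same support in $D$ as $\bar\mu$.*

*Proof.* By (2.4), $\bar u\in L^\infty\cap W^{1,p}$. Hence $\bar y\in W^{3,p}_{\rm loc}\cap W^{2,r}_{\rm loc}$ for every $r<\infty$. In isothermal coordinates, $A$ and $A^*$ both have principal part $-\omega^{-1}\Delta$, with $\omega$ smooth and positive.

Let $\epsilon=1$ if $x_0\in K_a$ and $\epsilon=-1$ otherwise, and put $\kappa=\epsilon\omega\,\partial_yg(\cdot,\bar y)\in W^{2,r}_{\rm loc}$. The chain rule and (2.1) give $-\Delta w=\kappa\bar u+f$, where $f$ is a smooth function of $(x,\bar y,\nabla\bar y)$. Thus $f\in W^{2,p}_{\rm loc}$.

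Set $q=-\kappa\bar\varphi/N$. The projection formula follows from (2.4). Since $\bar\varphi\in W^{1,p}$, equation (2.2) shows that $-\Delta q$ is the sum of an $L^p$ function and the measure

$$\nu=-\epsilon N^{-1}\omega^2\,\partial_yg(\cdot,\bar y)^2\,\tilde\mu .$$

Here $\tilde\mu$ is the image of $\bar\mu$ in the new coordinates, multiplied by a positive Jacobian and restricted to $D$. By (2.3), $\nu\ge0$. Interior regularity gives $q-U^\nu\in W^{2,p}_{\rm loc}(D)$. □

We keep the notation $K$ in the new coordinates. Functions in $W^{2,p}_{\rm loc}$ are locally Hölder continuous. Therefore (3.3) defines $v$ at every point of $D$, as a lower semicontinuous function.

**Lemma 3.2.** *In the setting of Lemma 3.1, there is a continuous matrix field $Z$ such that, at every $x\in D$,*

$$w(x+\xi)=w(x)+\nabla w(x)\cdot\xi+\tfrac12Z(x)\xi\cdot\xi-\tfrac14v(x)|\xi|^2+o(|\xi|^2). \tag{3.4}$$

*Moreover, $w$ is of class $C^2$ in every open subset of $D$ in which $\bar u$ is continuous.*

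*Proof.* On a disc $D'\Subset D$, choose $\phi\in W^{2,p}(D')$ with $-\Delta\phi=|\Delta q_0|+|\Delta\alpha_1|+|\Delta\beta_1|$. The functions

$$S_1=\min(q,\beta_1)+\phi,\qquad S_2=\min(q,\alpha_1)+\phi$$

are bounded and superharmonic, and $v=S_1-S_2+\alpha_1$. On any disc $D''\Subset D'$, the Riesz decomposition gives

$$v+f=U^{\sigma_1}-U^{\sigma_2}+f_1$$

at every point. Here $f_1$ is locally Hölder continuous and the measures $\sigma_i\ge0$ have finite potentials in $D''$. By Schauder theory, $w-\Phi*(\sigma_1-\sigma_2)\in C^2(D'')$.

For $|z|,|\xi|\le1$ we have

$$\int_0^1\big|\log|z+\tau\xi|\big|\,d\tau\le C\big(1+\big|\log|z|\big|\big).$$

Dominated convergence in (3.2) therefore shows that $\Phi*\sigma_i$ has a second order expansion at every $x\in D''$, with Hessian $(D^2\Phi*\sigma_i)(x)$. The last term of (3.1) is bounded and continuous away from $0$, and $\sigma_i$ has no atoms in $D''$. Hence this Hessian equals $-\frac12U^{\sigma_i}\mathrm{Id}$ plus a continuous field, which proves (3.4).

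The same formulas identify $Z-\frac12v\,\mathrm{Id}$ as the weak Hessian of $w$. This gives the last assertion. □

**Theorem 3.3.** *Assume* (A1)–(A4), *and let $K$ be the closure of an open set with $C^2$ boundary. Then every stationary control is continuous in $\Omega$.*

*Proof.* Outside $K_0$ we have $\bar\varphi\in W^{2,p}_{\rm loc}$. It is therefore enough to show that $v$ in (3.3) is upper semicontinuous at each $x\in D\cap\operatorname{supp}\nu$.

If $U^\nu(x)=\infty$, then $v=\beta_1$ near $x$. Otherwise $x$ is not an atom, so it is not isolated in $\operatorname{supp}\nu$. The continuity principle and the monotonicity of the projection provide points $x_k\in\operatorname{supp}\nu\setminus\{x\}$ with

$$x_k\to x,\qquad v(x_k)\to\limsup_{z\to x}v(z).$$

After passing to a subsequence, one of two cases occurs.

Suppose that all $x_k$ are interior to $K$ and that $(x_k-x)/|x_k-x|\to\eta$. Then $w$ and $\nabla w$ vanish at $x_k$, and hence at $x$. Expansion (3.4) at $x$ gives $v(x)=2Z(x)\eta\cdot\eta$. At the local minimum $x_k$ it gives $v(x_k)\le2Z(x_k)\eta\cdot\eta$. Thus $\lim v(x_k)\le v(x)$.

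Suppose instead that $x_k=\gamma(t_k)$ and $x=\gamma(t_0)$ with $t_k\to t_0$, where $\gamma$ parametrizes $\partial K$ by arc length. The quadratic coefficient in the expansion of $w\circ\gamma$ at $t$ is $\frac14\big(\Theta(t)-v(\gamma(t))\big)$, where

$$\Theta=2Z(\gamma)\gamma'\cdot\gamma'+2\nabla w(\gamma)\cdot\gamma''.$$

This coefficient is nonnegative at the minima $t_k$. It vanishes at $t_0$, where zeros of $w\circ\gamma$ accumulate. Since $\Theta$ is continuous, $\lim v(x_k)\le\Theta(t_0)=v(x)$. □

## 4. Loss of continuity for a convex set of class $C^{1,1}$

The last proof used the continuity of $\gamma''$. Our main result shows that boundedness of $\gamma''$ is not enough, and that a single set defeats all choices of data.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a compact convex set $K^*$, with $B_{1-\delta}(0)\subset K^*\subset B_{1+\delta}(0)$, whose boundary is of class $C^{1,1}$ with curvature in $[1-\delta,1+\delta]$ a.e., and which has the following property.*

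*Let* (A1)–(A4) *hold with $K=K^*$, let $\bar u$ be stationary, and let $x_0\in\operatorname{supp}\bar\mu$. If $\bar u$ is continuous in a neighborhood of $x_0$, then*

$$\bar u(x_0)\in\{\alpha(x_0),\beta(x_0)\}\qquad\text{or}\qquad\nabla w(x_0)=0. \tag{4.1}$$

The two alternatives correspond to known causes of continuity. The first occurs at an isolated Dirac mass, near which the control equals one of its bounds [6, Theorem 4.2]. The second occurs at active points interior to $K$, where the shape of $\partial K$ plays no role.

**Construction of $K^*$.** Fix $\varepsilon\in(0,1/4)$ and put $c_j=\varepsilon(1-2^{-j})$. We define $2\pi$-periodic functions $\psi_j\in C^{1,1}$ and partitions $\mathcal I_j$ of $[0,2\pi]$ into $M_j$ closed intervals, extended periodically. On each interval of $\mathcal I_j$, the function $\psi_j''$ will be a constant of modulus at most $c_j$.

Start with $\psi_0=0$ and $M_0=1$. Given $\psi_j$, divide each $I\in\mathcal I_j$ into

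$$n_j=\lceil20\exp(e^{M_j})\rceil$$

equal *blocks*, colored alternately white and black. Let $\lambda_j$ be the length of the shortest block at this stage.

- Each white block becomes a member of $\mathcal I_{j+1}$, and $\psi_{j+1}=\psi_j$ on it.
- Each black block is cut into cells of length at most $\lambda_j^8$. Each cell is split into three members of $\mathcal I_{j+1}$, the outer two of equal length. We set $\psi_{j+1}''=c_{j+1}$ on the outer two and $\psi_{j+1}''=-c_{j+1}$ on the middle one.

Since $|\psi_j''|<c_{j+1}$, the three lengths can be chosen so that $\psi_{j+1}''-\psi_j''$ has mean zero on the cell. By symmetry, its first moment vanishes too. We may thus require $\psi_{j+1}-\psi_j$ to vanish, together with its derivative, at both ends of every cell.

This difference and its derivative are bounded by $2\varepsilon\lambda_j^8$, and $\lambda_{j+1}\le\lambda_j/2$. Hence $\psi_j$ converges in $C^1$ to a function $\psi$ with

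$$|\psi-\psi_j|\le4\varepsilon\lambda_j^8,\qquad|\psi'-\psi_j'|\le4\varepsilon\lambda_j^8,\qquad|\psi''|\le\varepsilon\ \text{ a.e.} \tag{4.2}$$

We define

$$K^*=\{\varrho(\cos t,\sin t):\ t\in\mathbb R,\ 0\le\varrho\le1+\psi(t)\}.$$

The radius $1+\psi$ and the curvature of $\partial K^*$ are both $1+O(\varepsilon)$. The geometric assertions of the theorem therefore hold for small $\varepsilon$.

If the control were continuous, the level curve $\{w=0\}$ would be of class $C^2$. We will show that the multiplier must charge both colors at every late stage, so that this curve has to follow two different curvatures in arbitrarily short intervals. The key sign, (4.5) below, is a curved version of the convexity of a logarithmic potential in the gaps of its support, a standard tool for equilibrium measures [10].

*Proof of Theorem 4.1.* Suppose that $\bar u$ is continuous near $x_0$ and that (4.1) fails. We reach a contradiction in five steps.

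*Step 1: Reduction to a measure on an interval.* Apply Lemmas 3.1 and 3.2 in a disc $D$ of diameter less than $1$. We take $D$ so small that $v=q$ a.e., $w\in C^2(D)$, and $\nabla w$ has no zero in $D$.

Then $U^\nu=v-q_0$ a.e., so $U^\nu$ is locally bounded in $D$ by lower semicontinuity. Also $\Delta^2w-\nu\in L^p_{\rm loc}(D)$. Finally $D\cap\operatorname{supp}\nu\subset\partial K$, since $\nabla w$ vanishes at active points interior to $K$.

Let $X(t,s)$ be the point $(1+s)(\cos t,\sin t)$, written in the coordinates of Lemma 3.1. Put $\gamma(t)=X(t,\psi(t))$ and let $x_0=\gamma(t_0)$. Take an open interval $T\ni t_0$ with $|T|\le1/2$ and $\gamma(\bar T)\subset D$; its length is fixed in Step 2. Define $m(G)=\nu(\gamma(G))$ for Borel sets $G\subset T$, and let $F\ni t_0$ be the support of $m$ in $T$. Boundedness of $U^\nu$ on $\gamma(\bar T)$ gives

$$m(G)\le\frac C{\log(1/|G|)}\quad\text{for every interval }G\subset T. \tag{4.3}$$

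In particular, $m$ has no atoms. The state constraint gives

$$w\circ\gamma\ge0\ \text{ on }T,\qquad w\circ\gamma=(w\circ\gamma)'=0\ \text{ on }F. \tag{4.4}$$

By interior regularity for $\Delta^2$, the function

$$R=w-\int_T\Phi(\cdot-\gamma(s))\,dm(s)$$

belongs to $W^{4,p}(D')$ for some disc $D'$ about $x_0$.

Put $W=w\circ X$. At the points $(t,\psi(t))$ with $t\in F$, we have $W=0$, $W_t+W_s\psi'=0$ and $\nabla W\ne0$. Hence $W_s\neq0$ there. Near $(t_0,\psi(t_0))$, the set $\{W=0\}$ is thus the graph of a $C^2$ function $\chi$. We fix an open interval $T'\Subset T$ containing $t_0$, so short that $\gamma(\overline{T'})\subset D'$, $\chi\in C^2(T')$, and

$$\chi=\psi,\qquad\chi'=\psi'\qquad\text{on }F\cap T'.$$

*Step 2: The slack along the approximating curves.* Let $\gamma_j(t)=X(t,\psi_j(t))$. For large $j$, these curves have speed bounded below and uniformly bounded $C^{1,1}$ norms on $T$. On each interval of $\mathcal I_j$, the function $\psi_j$ is a quadratic polynomial. So the $C^4$ norms of $\gamma_j$ on these intervals are uniformly bounded as well.

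For $t,s\in T$ write

$$d=\gamma_j(t)-\gamma_j(s)=(t-s)\gamma_j'(t)+O((t-s)^2),\qquad P(t,s)=\Phi(d).$$

The derivatives $D^3\Phi$ and $D^4\Phi$ are homogeneous of degrees $-1$ and $-2$, and

$$\frac{d^4}{d\tau^4}\Phi(\tau\xi)=-\frac{|\xi|^2}{4\pi\tau^2}.$$

If $t$ is interior to an interval of $\mathcal I_j$ and $s\ne t$, the chain rule therefore yields

$$\partial_t^4P(t,s)=-\frac{|\gamma_j'(t)|^2}{4\pi(t-s)^2}+O\Big(\frac1{|t-s|}\Big)\le-\frac c{(t-s)^2}. \tag{4.5}$$

The error constant depends only on $X$. We fix $T$ short enough for the last inequality to hold.

From now on, $j$ is large and $I\in\mathcal I_j$ is contained in $T'$. The positive constants $c,C$ depend neither on $j$ nor on $I$. Define

$$V(t)=\int_TP(t,s)\,dm(s),\qquad\rho(t)=R(\gamma_j(t)).$$

Both $\Phi$ and $R$ are locally of class $C^{1,1/2}$, and $\|\gamma-\gamma_j\|_{C^1}\le C\lambda_j^8$. Hence $\|V+\rho-w\circ\gamma\|_{C^1(I)}\le C\lambda_j^4$, and (4.4) gives

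$$V+\rho\ge-C\lambda_j^4\ \text{ on }I,\qquad|V+\rho|+|V'+\rho'|\le C\lambda_j^4\ \text{ on }F\cap I. \tag{4.6}$$

The functions $\tilde R(t,s)=R(X(t,\psi_j(t)+s))$ are uniformly bounded in $W^{4,p}(I\times(0,|I|))$. For an interval $H\subset I$ of length $r$, put

$$E(H)=\int_H\int_0^r|\nabla\partial_t^3\tilde R|\,ds\,dt .$$

The trace and Poincaré inequalities on the square $H\times(0,r)$ show that $\rho'''$ differs from a constant by at most $CE(H)$ in $L^1(H)$. Integrating, we find a cubic polynomial $\rho_H$ with

$$|\rho-\rho_H|+r|\rho'-\rho_H'|\le Cr^2E(H)\quad\text{on }H. \tag{4.7}$$

If $H_i\subset I$ are non-overlapping intervals of length at most $\ell$, their squares have total area at most $\ell$. By Hölder's inequality,

$$\sum_iE(H_i)\le C\ell^{1-1/p}. \tag{4.8}$$

*Step 3: A Harnack inequality for the multiplier.* Let $H\subset I$ be a closed interval of length $r$ with both endpoints in $F$. Let $G\subset H$ be an open interval with $|G|\ge r/6$. We claim that

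$$m(H)\le C\big(m(G)+E(H)+\lambda_j^4r^{-2}\big). \tag{4.9}$$

Put $V_H=V+\rho_H$ and $\eta=r^2E(H)+\lambda_j^4$. By (4.6) and (4.7),

$$V_H\ge-C\eta\ \text{ on }H,\qquad|V_H|+r|V_H'|\le C\eta\ \text{ on }F\cap H.$$

Consider a component $(t',t'')$ of $H\setminus F$. The function $V_H$ is $C^1$ on its closure and smooth inside, and $V_H''''\le0$ there by (4.5). The difference between $V_H(t)$ and its cubic Hermite interpolant at $t',t''$ equals

$$\tfrac1{24}V_H''''(\tau)(t-t')^2(t-t'')^2\le0$$

for some $\tau\in(t',t'')$. The interpolant is bounded by $C\eta$. Consequently $|V_H|\le C\eta$ on all of $H$.

Choose $\zeta\in C_c^\infty(G)$ with $0\le\zeta\le1$, $\int\zeta\ge cr$ and $|\zeta''''|\le Cr^{-4}$. Set

$$\Lambda(s)=\int\zeta''''(t)P(t,s)\,dt .$$

Since $\rho_H$ is a cubic,

$$\int_T\Lambda\,dm=\int\zeta''''V_H\,dt\ge-C\eta r^{-3}. \tag{4.10}$$

For $s\notin G$, integration by parts and (4.5) give $\Lambda(s)\le0$. For $s\in H\setminus G$, they give $\Lambda(s)\le-c/r$. For $s\in G$ we write

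$$8\pi P(t,s)=|d|^2\log(|d|/r)+(\log r-1)|d|^2 .$$

The first term is $O(r^2)$ for $t\in G$, so it contributes $O(1/r)$ to $\Lambda(s)$. The fourth derivative of $|d|^2$ in $t$ is bounded, so the second term contributes $O(r(1+|\log r|))$. Thus $\Lambda\le C/r$ on $G$. Now (4.10) yields

$$\frac cr\,m(H\setminus G)\le\frac Cr\,m(G)+C\eta r^{-3},$$

which proves (4.9).

*Step 4: Both colors carry mass.* Let $Y$ be the union of the white blocks of $I$, or the union of its black blocks. We show that

$$m(I)\le C\big(m(Y)+e^{-\vartheta M_j}\big),\qquad\vartheta=\frac{p-1}{2p}. \tag{4.11}$$

The blocks of $I$ have a common length $\lambda\ge\lambda_j$, and $3\lambda\le\exp(-e^{M_j})$. By (4.3), every subinterval of $I$ of length at most $3\lambda$ has mass at most $Ce^{-M_j}$.

We may assume that $F\cap I\ne\emptyset$. Put $t_1=\min(F\cap I)$ and, for as long as possible,

$$t_{i+1}=\min\{t\in F\cap I:\ t\ge t_i+3\lambda\},\qquad H_i=[t_i,t_{i+1}].$$

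The mass of $H_i$ is carried by $[t_i,t_i+3\lambda]$, so $m(H_i)\le Ce^{-M_j}$. The same bound holds for the part of $I$ to the right of the last $t_i$.

If $|H_i|\le6\lambda$, let $G_i$ be the interior of a block of $Y$ contained in $H_i$. Such a block exists because $|H_i|\ge3\lambda$. If $|H_i|>6\lambda$, let $G_i=(t_i+3\lambda,t_{i+1})$, which has no mass. In both cases

$$|G_i|\ge|H_i|/6,\qquad m(G_i)\le m(Y\cap H_i).$$

Set $\ell=e^{-M_j/2}$. At most $1/\ell$ of the intervals $H_i$ are longer than $\ell$, and together they have mass at most $C\ell$. There are at most $1/\lambda$ other intervals. Summing (4.9) over these and using (4.8), we obtain

$$m(I)\le C\big(m(Y)+\ell^{1-1/p}+\lambda_j^4\lambda^{-3}+\ell\big).$$

Since $\lambda_j^4\lambda^{-3}\le\lambda\le\ell$, this proves (4.11).

*Step 5: The level curve cannot be of class $C^2$.* Call $I\in\mathcal I_j$ *heavy* if $I\subset T'$ and $m(I)\ge M_j^{-2}$. The following three statements hold for all large $j$.

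(i) *There is a heavy interval in $\mathcal I_j$.* Fix a neighborhood $T''\Subset T'$ of $t_0$. The intervals of $\mathcal I_j$ that meet $T''$ lie in $T'$. One of them has mass at least $m(T'')/M_j\ge M_j^{-2}$.

(ii) *A heavy $I\in\mathcal I_j$ contains a heavy member of $\mathcal I_{j+1}$ in each color.* By (4.11), $m(Y)\ge cM_j^{-2}$. The set $Y$ is a union of at most $M_{j+1}$ members of $\mathcal I_{j+1}$. One of them has mass at least $cM_j^{-2}M_{j+1}^{-1}$. This exceeds $M_{j+1}^{-2}$, because $M_{j+1}\ge n_j$.

(iii) *A heavy $I\in\mathcal I_j$ contains an interior point $\tau$ with $|\chi''(\tau)-\psi_j''(\tau)|\le2\lambda_j^7$.* By (4.3), the set $F\cap I$ contains two points at distance at least $\lambda_j$. At both of them, $|\chi'-\psi_j'|=|\psi'-\psi_j'|\le\lambda_j^8$ by (4.2). The mean value theorem gives $\tau$.

Fix a large $k$ and a heavy $I_k\in\mathcal I_k$. Choosing the white color repeatedly in (ii), we obtain nested heavy intervals $I_j\in\mathcal I_j$, $j\ge k$, on which $\psi_j''=\psi_k''$. By (iii), there are points $\tau_j\in I_j$ with

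$$\limsup_{j\to\infty}|\chi''(\tau_j)|\le c_k<\varepsilon .$$

By (ii), each $I_j$ also contains a heavy member of $\mathcal I_{j+1}$ lying in a black block, where $|\psi_{j+1}''|=c_{j+1}$. So there are points $\tau_j'\in I_j$ with $|\chi''(\tau_j')|\to\varepsilon$. Both sequences converge to the single point of $\bigcap_jI_j\subset T'$. This contradicts the continuity of $\chi''$. □

A simpler construction shows that Theorem 3.3 cannot be strengthened to Hölder continuity.

**Proposition 4.2.** *There is a set $K^{**}$ with $C^2$ boundary for which Theorem 4.1 holds with "Hölder continuous" in place of "continuous".*

*Proof.* Take integers $k_0=2$ and $k_j\ge\exp(k_{j-1}^3)$, and let $\delta_j=\varepsilon/j!$ with $\varepsilon$ small. Define $K^{**}$ by the radius $1+\psi$, where now

$$\psi(t)=\sum_{j\ge1}\delta_jk_j^{-2}\cos(k_jt).$$

Suppose that $\bar u$ is Hölder continuous near $x_0$ and that (4.1) fails. Step 1 applies, and Schauder theory shows that $\chi''$ is Hölder continuous. After shortening $T'$, relation (4.4) and $W_s\ne0$ show that $\chi-\psi$ has one sign on $T'$. We assume $\chi\ge\psi$; in the other case, replace $\theta$ below by $\theta+\pi$. Since $F$ has no isolated points, $\chi-\psi$ vanishes on $F\cap T'$ with its first two derivatives.

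Fix a compact interval $T''\subset T'$ with $t_0$ in its interior. Let $x\in F\cap T''$, $\theta=k_jx$, and $t=x+\tau/k_j$ with $|t-x|\le k_{j-1}^{-2}$. Apart from the $j$th term of the series, $(\chi-\psi)''$ varies by $o(\delta_j)$ between $x$ and $t$. Two integrations give, uniformly in $x$ and $\tau$,

$$0\le\frac{k_j^2}{\delta_j}(\chi-\psi)(t)=\cos\theta-\tau\sin\theta-\cos(\theta+\tau)-\frac{\tau^2}2\big(\cos\theta+o(1)\big).$$

Consider any limit of such angles $\theta$ modulo $2\pi$ as $j\to\infty$. Small values of $\tau$ force $\sin\theta=0$ for this limit, and large values then force $\cos\theta=-1$.

For large $j$, the right-hand side is therefore at least $\tau^2/4-|\tau|-2$, which is positive for $|\tau|\ge6$. Hence $F\cap T''$ is covered by $k_{j-1}^2$ intervals of length $12/k_j$. By (4.3),

$$m(T'')\le Ck_{j-1}^2/\log k_j\to0,$$

which contradicts $t_0\in F$. □

## 5. On the persistence of the discontinuity

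We finally exhibit an explicit range of data in which the alternatives (4.1) cannot restore continuity. Let $\Omega=B_2(0)$, and consider

$$
\text{(Q)}\quad\begin{cases}\min J(u)=\frac12\|y_u-y_d\|^2_{L^2(\Omega)}+\frac N2\|u\|_{L^2(\Omega)}^2,\\ -\Delta y_u=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\\ |u|\le\beta\ \text{ a.e. in }\Omega,\quad y_u\ge1\ \text{ on }K.\end{cases}
$$

**Theorem 5.1.** *Let $K=K^*$ or $K=K^{**}$, and let $N>0$. There is $\beta_0$ such that the following holds for every constant $\beta\ge\beta_0$ and every $y_d\in L^2(\Omega)$ with*

$$\|y_d\|_{L^2(\Omega)}^2<8\pi N. \tag{5.1}$$

1. *Problem* (Q) *satisfies the Slater condition and has a unique solution $\bar u$. This solution lies in $H_0^1(\Omega)$ and $\|\bar u\|_{L^\infty}<\beta$. The multiplier $\bar\mu$ is unique, belongs to $H^{-1}(\Omega)$, and has no atoms.*
2. *If $K=K^*$, let $\Sigma$ be the set of points of $\Omega$ having no neighborhood in which $\bar u$ is continuous. Then $|\bar\mu|(\Sigma)>0$. In particular, $\Sigma$ is uncountable.*
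3. *If $K=K^{**}$, then $\bar u$ is continuous in $\Omega$ but not locally Hölder continuous.*

*In both cases, $\bar u$ belongs to no $H^s_{\rm loc}(\Omega)$ with $s>1$ and to no $W^{1,r}_{\rm loc}(\Omega)$ with $r>2$.*

The choice $y_d=0$ is allowed for every $N$. All coefficients, bounds and targets in (Q) are then constant.

*Proof.* Constants may depend on $N$ and $K$, but not on $y_d$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

*Step 1: Wide control bounds are inactive.* Fix $y_0\in C_c^\infty(\Omega)$ with $y_0=2$ on $K$, and let $u_0=-\Delta y_0$. Without control bounds, (Q) has a unique solution $u\in L^2(\Omega)$, with state $y$. The inequality $J(u)\le J(u_0)$ gives $\|u\|\le C$. Since $u_0$ is a Slater point, there is a measure $\nu\ge0$ supported in $K\cap\{y=1\}$ such that

$$-N\Delta u=\nu+y_d-y\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma; \tag{5.2}$$

see [4]. Pairing (5.2) with $y$ gives

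$$\nu(K)=N\|u\|^2+\int_\Omega(y-y_d)y\,dx\le C.$$

Consequently $Nu=U^\nu+q_0$ with $\|q_0\|_{H^2(\Omega)}\le C$. We use this formula to define $u$ at every point. By Schauder theory, $Ny-\Phi*\nu$ is bounded in $C^2$ on a neighborhood of $K$.

We bound $U^\nu$ by first doing so at contact points, as in [2]. Let $x\in\operatorname{supp}\nu$. There are arbitrarily small $\xi\ne0$ with

$$x+\xi\in K,\qquad\nabla y(x)\cdot\xi\le C|\xi|^2.$$

Indeed, $\nabla y(x)=0$ if $x$ is interior to $K$. Otherwise $\nabla y(x)$ is normal to the $C^{1,1}$ curve $\partial K$, and we take $x+\xi$ on that curve. For such $\xi$, formulas (3.1) and (3.2) give

$$0\le N\big(y(x+\xi)-y(x)\big)\le|\xi|^2\Big(C-\frac12\int_0^1(1-\tau)U^\nu(x+\tau\xi)\,d\tau\Big).$$

Fatou's lemma and lower semicontinuity yield $U^\nu(x)\le4C$. By the maximum principle, this bound holds everywhere. Hence $\|u\|_{L^\infty}\le C_1$.

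Take $\beta_0>\max(C_1,\|u_0\|_{L^\infty})$. Then $\bar u=u$ solves (Q). Since the control bounds are inactive, (2.4) forces $\bar\varphi=-Nu$, and (2.2) then forces $\bar\mu=-\nu$. A measure with bounded potential has finite energy. Thus $\nu$ has no atoms, $u\in H_0^1(\Omega)$, and $\nu\in H^{-1}(\Omega)$. This proves assertion 1.

*Step 2: The control is not continuous.* Let $K=K^*$ and suppose that $\nu(\Sigma)=0$. Radial mollifications of $u$ converge to $u$ boundedly at every point of $\Omega$, and locally in $H^1$. Therefore $u$ coincides with its continuous representative outside $\Sigma$, and the duality pairing of $\nu$ with $u$ equals $\int u\,d\nu$.

Let $x\in\operatorname{supp}\nu\setminus\Sigma$. Theorem 4.1 gives $\nabla y(x)=0$, and $y$ is of class $C^2$ near $x$ by Lemma 3.2. Since $x$ minimizes $y$ on $K$, the quadratic form $D^2y(x)$ is nonnegative on a half-plane, and hence on $\mathbb R^2$. Thus $u(x)=-\Delta y(x)\le0$. It follows that $\int u\,d\nu\le0$.

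Test (5.2) with $u$. Using $\int_\Omega yu\,dx=\|\nabla y\|^2$ and $\|u\|^2=\int_\Omega\nabla u\cdot\nabla y\,dx$, we obtain

$$2\sqrt N\,\|u\|^2\le N\|\nabla u\|^2+\|\nabla y\|^2=\int u\,d\nu+\int_\Omega y_du\,dx\le\|y_d\|\,\|u\|.$$

On the other hand, $0\in K$, so the Green function of the disc gives

$$1\le y(0)=\frac1{2\pi}\int_\Omega u(x)\log\frac2{|x|}\,dx\le\frac{\|u\|}{\sqrt{2\pi}}.$$

Together these inequalities imply $\|y_d\|^2\ge8\pi N$, which contradicts (5.1). This proves assertion 2.

For $K=K^{**}$, continuity follows from Theorem 3.3. If $\bar u$ were locally Hölder continuous, Proposition 4.2 would give $\nabla y=0$ on $\operatorname{supp}\nu$, and the same contradiction would follow. The final assertion is a consequence of the Sobolev embeddings in the plane. □

The theorem also limits the accuracy of approximation by continuous finite elements, whatever scheme produces them.

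**Corollary 5.2.** *Let $\bar u$ be as in Theorem 5.1 with $K=K^*$. Triangulate an open polygon $\Omega'$ with $K^*\subset\Omega'\subset\Omega$, and refine the triangulation uniformly, with mesh sizes $h_k=2^{-k}h_0$. If $u_k$ are continuous piecewise polynomials of a fixed degree on these meshes, then*

$$\sum_{k\ge0}h_k^{-1}\|\bar u-u_k\|_{L^2(\Omega')}=\infty .$$

*In particular, the error is not $O(h_k|\log h_k|^{-1-\sigma})$ for any $\sigma>0$.*

*Proof.* The inverse inequality gives

$$\|u_{k+1}-u_k\|_{L^\infty(\Omega')}\le Ch_k^{-1}\|u_{k+1}-u_k\|_{L^2(\Omega')}.$$

If the series converged, $u_k$ would converge uniformly to a continuous representative of $\bar u$ in $\Omega'$. This is impossible, because $\Sigma$ meets $K^*$. □
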